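# Spectral complexity of a conjugate gradient method with a Lipschitz restart criterion for semilinear problems, with some applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f(x)=\frac12x^TAx+\Phi(x)$, where $A$ is positive semidefinite with spectrum in a compact set $E$, $\nabla\Phi$ is $\ell$-Lipschitz, and $f$ is bounded below. The function $\Phi$ need not be convex or twice differentiable. We propose a conjugate gradient (CG) method of Fletcher–Reeves type whose restart criterion depends on $\ell$ but not on $A$. Its line search is exact or consists of one secant step. We prove that, until a restart is triggered, its step lengths are those of exact linear CG for a matrix whose eigenvalues lie within a prescribed factor of $E$. This gives global complexity bounds governed by polynomial approximation on the thickened spectrum, both for stationarity at an averaged iterate and for linear convergence on uniformly convex functions. For every $E\supset[0,\ell]$, a lower bound for deterministic first-order methods matches the stationarity bound up to this thickening. Applications to heat conduction and image restoration are given.

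## 1- Introduction

CG methods solve the problem $\min f(x)$, $x\in\mathbb R^n$, while storing only a few vectors. With $g_k=\nabla f(x_k)$, they generate

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_1=-g_1,\quad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

The line search is called exact if $\alpha_k$ is a global minimizer, or the first local minimizer, of $f(x_k+\alpha d_k)$ over $\alpha>0$. With $y_{k-1}=g_k-g_{k-1}$, the Hestenes–Stiefel [1], Fletcher–Reeves (FR) [2] and Dai–Liao [3] parameters are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DL}=\beta_k^{HS}-t\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Alhawarat et al. [4] modified $\beta_k^{DL}$ by a restart criterion containing $\|s_{k-1}\|/\|y_{k-1}\|$, an estimate of the reciprocal Lipschitz constant. They applied their method to heat conduction and image restoration, and left the role of the Lipschitz constant in the efficiency of CG for future work. Both applications can be written in the *semilinear* form

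$$f(x)=\tfrac12x^TAx+\Phi(x),\tag{2}$$

where $L=\|A\|$ may be far larger than the Lipschitz constant $\ell$ of $\nabla\Phi$. When $\ell=0$, the speed of CG is determined by the whole spectrum of $A$. We ask whether this remains true, from every starting point, when $\ell>0$.

The known global results do not answer this question. Das Gupta et al. [5] found strongly convex examples on which classical CG methods do no better than steepest descent. Kuruzov et al. [6] proved that even exact minimization over the plane of $g_k$ and $s_{k-1}$ is not accelerated. The restart rules in [7, 8] give the steepest descent order $\varepsilon^{-2}$ for nonconvex functions. Karimi and Vavasis [9] obtained acceleration by switching to Nesterov's method.

Outside the CG family, let $\Delta=f(x_1)-\inf f$. The heavy-ball method of Marumo and Takeda [10] has leading complexity $\sqrt{L\ell}\,\Delta\varepsilon^{-2}$ for twice differentiable functions (2). Zhou and Gu [11] proved a lower bound of this order for weakly convex functions. These bounds use only the largest eigenvalue. Newton–CG and splitting methods can use the rest of the spectrum, but they do so by freezing a linear model for an inner solver.

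To state our results, let $E\subset[0,\infty)$ be compact and define

$$E^\delta=\{\lambda e^s:\lambda\in E,\ |s|\le\delta\},$$

$$N(E,\Lambda)=\min\{\deg P:\ P\text{ an odd real polynomial},\ P'(0)=1,\ P(\sqrt\lambda)^2\le\Lambda\text{ on }E\}.$$

With $P(\omega)=\omega\pi(\omega^2)$, this is the residual polynomial condition $\pi(0)=1$, $\lambda\pi(\lambda)^2\le\Lambda$ of the linear theory. Chebyshev polynomials and Bernstein's inequality give the first relation below, and composition with the cubic Chebyshev polynomial gives the second:

$$\sqrt{L/\Lambda}\le N([0,L],\Lambda)\le\sqrt{L/\Lambda}+2,\qquad N(E,\Lambda/9)\le3N(E,\Lambda).\tag{3}$$

Suppose that $E$ contains $[0,\ell]$ and the spectrum of $A$, that $0<\delta\le1$, and that $\ell\Delta\ge1000\varepsilon^2$. Our method finds a point with gradient norm at most $\varepsilon$ using

$$O\big(\delta^{-2}N(E^\delta,\ell)\,\ell\Delta\varepsilon^{-2}\big)$$

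evaluations (Theorem 3.4). In the worst case over all dimensions, every deterministic first-order method needs

$$\Omega\big(N(E,\ell)\,\ell\Delta\varepsilon^{-2}\big)$$

evaluations (Theorem 4.1).

The main tool is Theorem 3.2, a nonlinear counterpart of Greenbaum's theorem [12] on CG in finite precision. Her theorem treats errors of rounding size and gives absolute eigenvalue perturbations that grow with the number of steps. Here the accumulated error may be a constant, the perturbation is relative, and no factor depends on the number of steps or on $\|A\|$.

## 2- Proposed CG formula and its motivation

Let $r_1=g_1$. For $k\ge2$ we remove from $g_k$ its component along the last direction and set

$$r_k=g_k-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}d_{k-1},\qquad \beta_k=\frac{\|r_k\|^2}{\|r_{k-1}\|^2}+\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}.\tag{4}$$

Under the exact line search, $\beta_k=\beta_k^{FR}$. Define

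$$u_k=\|r_k\|^{-2},\quad p_k=u_kd_k,\quad a_k=\alpha_k/u_k,\quad D_k=f(x_1)-f(x_{k+1}),$$

and $p_0=0$. Then

$$p_k=p_{k-1}-u_kr_k,\quad r_k^Tp_{k-1}=0,\quad s_k=a_kp_k,\quad S_k:=\|p_k\|^2=u_1+\dots+u_k.\tag{5}$$

We will see that $\ell D_kS_k$ measures the accumulated effect of the nonlinearity. We therefore fix a multiple $\Lambda$ of $\ell$ and restart when

$$\Lambda D_kS_k\ge1.\tag{6}$$

The step length must satisfy

$$|g_{k+1}^Ts_k|\le4\ell\|s_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge\frac{(g_k^Td_k)^2}{2(d_k^TAd_k+3\ell\|d_k\|^2)}.\tag{7}$$

These conditions can be met without knowing $A$. Every difference quotient of $\alpha\mapsto d_k^T\nabla f(x_k+\alpha d_k)$ is within $\ell\|d_k\|^2$ of $d_k^TAd_k$. Hence the exact line search satisfies (7). So does the secant step

$$\alpha_k=\frac{-g_k^Td_k}{d_k^T(\nabla f(x_k+d_k)-g_k)+2\ell\|d_k\|^2},\tag{8}$$

because its denominator exceeds $d_k^TAd_k$ by an amount between $\ell\|d_k\|^2$ and $3\ell\|d_k\|^2$.

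**Algorithm 1**

**Step 1.** Choose $x_1$ and $\Lambda>0$.

**Step 2.** If $g_1=0$, stop. Otherwise begin a *cycle* with $k=1$ and $d_1=-g_1$.

**Step 3.** Find $\alpha_k>0$ satisfying (7), and compute $x_{k+1}$.

**Step 4.** If (6) holds, set $\bar x=S_k^{-1}\sum_{i\le k}u_ix_i$ and go to Step 6. Otherwise, if $r_{k+1}=0$, set $\bar x=x_{k+1}$ and go to Step 6.

**Step 5.** Compute $d_{k+1}$ from (1) and (4), increase $k$ by one, and go to Step 3.

**Step 6.** Report $\bar x$, rename $x_{k+1}$ as $x_1$, and go to Step 2.

The average $\bar x$ takes one additional vector and does not affect the iterates. Its weights are those of residual smoothing in linear CG [1]. Reporting one average per cycle is also a feature of [10, 13].

## 3- Convergence analysis

**Assumption 1**

**A.** The function $f$ has the form (2) and is bounded below. The matrix $A$ is symmetric, with spectrum in a compact set $E\subset[0,\infty)$ that contains $0$.

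**B.** There is $\ell>0$ such that $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\ell\|x-y\|$ for all $x,y$.

**C.** For some $\delta\in(0,1]$, we have $\Lambda\ge5400\,\ell/\delta^2$.

Write $\xi_k=g_k-r_k$. Then $\xi_1=0$, and (7) gives $\|\xi_k\|\le4\ell\|s_{k-1}\|$.

**Theorem 3.1** Under Assumption 1, Algorithm 1 generates descent directions. If (6) fails at step $k$, then

$$a_k\le3\big(f(x_k)-f(x_{k+1})\big),\qquad \sum_{i\le k}\|s_i\|\le3\sqrt{D_k/\Lambda}.\tag{9}$$

**Proof.** We use induction within a cycle. Put $c=-g_k^Tp_k=1-\xi_k^Tp_k$. For $k\ge2$, the vector $\xi_k$ is parallel to $p_{k-1}$, so (5) gives

$$|c-1|\le4\ell a_{k-1}S_{k-1}\le12\ell/\Lambda<0.01.$$

For $k=1$ we have $c=1$. Thus $d_k$ is a descent direction.

Let $K=p_k^TAp_k+3\ell S_k$. By (7), $f(x_k)-f(x_{k+1})\ge c^2/(2K)$. If (6) fails, this implies $\ell S_k\le2\ell K/(\Lambda c^2)\le K/2000$. Moreover,

$$4\ell a_kS_k\ge g_{k+1}^Tp_k\ge-c+a_k(K-4\ell S_k).$$

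Hence $a_k\le c/(K-8\ell S_k)\le3c^2/(2K)$, which proves the first inequality. The second follows from $\sum_{i\le k}a_i\sqrt{S_i}\le3D_k\sqrt{S_k}$. ∎

The next theorem concerns an arbitrary perturbed CG recurrence. The idea of extending the computed Jacobi matrix is due to Greenbaum [12]. The quantity $Z$ in the proof is adapted from the conserved quantities of the discrete Neumann system [14].

**Theorem 3.2** Let $A$ and $E$ be as in Assumption 1A, and let $0<\delta\le1$. Let $r_1,\dots,r_{j+1}$ be nonzero vectors, $u_k=\|r_k\|^{-2}$ and $p_0=0$. Suppose that, for $k\le j$, we have $a_k>0$ and

$$p_k=p_{k-1}-u_kr_k,\qquad r_{k+1}=r_k+a_kAp_k+\zeta_k,\qquad r_{k+1}^Tp_k=0,$$

where

$$\tau:=\sum_{k\le j}\|\zeta_k\|\,\|p_k\|\le\delta^2/200.$$

Then there are a symmetric matrix with spectrum in $E^\delta$ and an initial gradient for which exact linear CG has gradient norms $\|r_k\|$ and step lengths $a_ku_k$, $k\le j$. Moreover, for every $\Lambda'>0$,

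$$j\ge N(E^\delta,\Lambda')\quad\Longrightarrow\quad\Big(\sum_{k\le j}a_k\Big)\Big(\sum_{k\le j}u_k\Big)\ge\frac1{\Lambda'}.\tag{10}$$

**Proof.** The proof has five parts.

*Part 1: an almost conserved quantity.* Divide a time interval $[0,T]$ into consecutive pieces of lengths $u_1,a_1,\dots,u_j,a_j$, called alternately *turns* and *moves*. Starting from $(r,p)=(r_1,0)$, interpolate the recurrence by

$$\text{turn: }\dot r=0,\ \dot p=-r;\qquad\quad \text{move: }\dot r=Ap+\zeta,\ \dot p=0,$$

where $\zeta=\zeta_k/a_k$ on the $k$th move. Let $\gamma=\|\zeta\|\|p\|$ on moves and $\gamma=0$ on turns. Then $\int_0^T\gamma\,dt=\tau$.

The product $r^Tp$ goes linearly from $0$ to $-1$ on a turn, and back to $0$ on a move. On a piece of length $l$ with elapsed time $t'$, put $\chi=t'(1-t'/l)\ge0$. Then $\dot\chi=1+2r^Tp$ on turns and $\dot\chi=-(1+2r^Tp)$ on moves.

For $z$ outside the spectrum of $A$, let $R=(A-zI)^{-1}$ and

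$$X=r^TRr+\chi\mathbf 1_{\rm move},\qquad U=p^TARp+\chi\mathbf 1_{\rm turn},\qquad W=z\,p^TRr-\tfrac12.$$

These functions are continuous in $t$. From $AR=I+zR$ we obtain

$$\begin{aligned}\text{turn: }&\ \dot X=0,&&\dot W=-zX,&&\dot U=-2W;\\ \text{move: }&\ \dot X=2W+2r^TR\zeta,&&\dot W=zU+z\,p^TR\zeta,&&\dot U=0.\end{aligned}\tag{11}$$

Consequently $Z=W^2-zXU$ starts at $1/4$, is constant on turns, and on moves satisfies

$$\dot Z=2z\,\zeta^TR(Wp-Ur).\tag{12}$$

Let $z>0$, and mark quantities evaluated at $-z$ with a hat. On moves,

$$z\|\hat Rp\|\le\|p\|,\qquad0\le\hat U\le\|p\|^2,\qquad z\|\hat Rr\|^2\le\hat X.$$

Thus $z\hat U\|\hat Rr\|\le\|p\|(z\hat X\hat U)^{1/2}$. Since $\hat Z=\hat W^2+z\hat X\hat U$, Eq. (12) gives $|d\hat Z/dt|\le4\gamma\hat Z^{1/2}$. Hence $\hat Z^{1/2}\le\frac12+2\tau\le1$, so that $|\hat W|\le1$ and $z\hat X\hat U\le1$.

Now fix $\omega_0>0$ with $\omega_0^2\notin E^\delta$. Let $J=[\omega_0e^{-7\tau},\omega_0e^{7\tau}]$, and let $z=\omega^2$ with $\omega\in J$. Every $\lambda\in E$ satisfies

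$$\frac{|\lambda-z|}{\lambda+z}\ge\tanh\frac{\delta-14\tau}2\ge\theta:=0.4\,\delta.$$

On moves, therefore, $z\|Rp\|\le\|p\|/\theta$ and $z|U|\|Rr\|\le\|p\|/\theta^2$. Also $W-\hat W=z\,p^T(R+\hat R)r$, and

$$\Big|\frac z{\lambda-z}+\frac z{\lambda+z}\Big|\le\frac{\sqrt{z\lambda}}{\theta(\lambda+z)}.$$

The Cauchy–Schwarz inequality gives $|W-\hat W|\le(z\hat X\hat U)^{1/2}/\theta$, so $|W|\le2/\theta$. By (12), $|\dot Z|\le6\gamma/\theta^2$. Since $\tau\le\theta^2/32$, we conclude that

$$\rho:=\sqrt Z\ge\tfrac14\qquad\text{on }[0,T]\times J.\tag{13}$$

*Part 2: a distinguished direction.* Consider the scalar system

$$\text{turn: }\dot G=0,\ \dot Q=-\omega G;\qquad\quad\text{move: }\dot G=\omega Q,\ \dot Q=0.\tag{14}$$

If a real solution has direction $(\cos\vartheta,-\sin\vartheta)$, then $\dot\vartheta=\omega H(t,\vartheta)$. Here $H=\cos^2\vartheta$ on turns and $H=\sin^2\vartheta$ on moves. Define

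$$F(t,\omega;G,Q)=\omega XQ^2-2WGQ+\omega UG^2,$$

$$q=R(Qr-\omega Gp),\qquad v=\omega q-Gp=R(\omega Qr-GAp).$$

By (11), the derivative $\dot F$ of $F$ along (14) vanishes on turns. On moves, direct expansion gives

$$\begin{aligned}\dot F&=2Q\,\zeta^T(v+Gp),\\ \partial_\omega F&=\|v\|^2+q^TAq+\chi Q^2,\\ UG^2-XQ^2&=\|v\|^2-q^TAq-\chi Q^2.\end{aligned}\tag{15}$$

By (13), the quadratic form $F$ has two distinct real null directions. One of them is the solution of the rank-one system

$$\omega UG=(W-\rho)Q,\qquad\omega XQ=(W+\rho)G.\tag{16}$$

At $t=0$ this system says $Q=0$. We may therefore write its solution as $(G,Q)=(\cos\varphi,-\sin\varphi)$, where $\varphi(t,\omega)$ is continuous on $[0,T]\times J$, smooth on each piece, and zero at $t=0$.

At this direction, (16) gives $\omega(XQ^2-UG^2)=2\rho GQ$. On moves it also gives $\omega p^Tv=(\frac12+\rho)Q$. Using (13) and (15), we obtain on moves

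$$|GQ|\le2\omega\,\partial_\omega F,\qquad|Q|\le\tfrac43\omega\|p\|\|v\|,\qquad\text{and hence}\qquad|\dot F|\le7\gamma\omega\,\partial_\omega F.$$

By (16), the derivative of $F$ with respect to the angle equals $-2\rho$. Implicit differentiation of $F=0$ now yields

$$\partial_\omega\varphi=\frac{\partial_\omega F}{2\rho},\qquad\big|\partial_t\varphi-\omega H(t,\varphi)\big|=\frac{|\dot F|}{2\rho}\le7\gamma\omega\,\partial_\omega\varphi.\tag{17}$$

*Part 3: comparison.* Let $\vartheta(t)$ be the angle of the solution of (14) with $\omega=\omega_0$ and initial value $(1,0)$, so that $\vartheta(0)=0$. Put $\omega_\pm(t)=\omega_0\exp(\pm7\int_0^t\gamma)$. By (17) and $H\ge0$, the functions $\varphi(t,\omega_+(t))$ and $\varphi(t,\omega_-(t))$ are a supersolution and a subsolution of $\dot\vartheta=\omega_0H(t,\vartheta)$. They enclose $\vartheta$, and therefore

$$\vartheta(T)=\varphi(T,\omega')\quad\text{for some }\omega'\in J.\tag{18}$$

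From now on $t=T$. Here $r^Tp=0$, $r\ne0$ and $a_jp^TAp=1-p^T\zeta_j>0$. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$ and coordinates $r^i,p^i$,

$$F=GQ+\frac12\sum_i\left[\frac{(Qr^i-G\sqrt{\lambda_i}\,p^i)^2}{\sqrt{\lambda_i}-\omega}+\frac{(Qr^i+G\sqrt{\lambda_i}\,p^i)^2}{-\sqrt{\lambda_i}-\omega}\right].\tag{19}$$

For real $(G,Q)\neq0$ the numerators do not all vanish, so $\partial_\omega F>0$ on $J$. A given direction is therefore null for at most one $\omega\in J$. If $\vartheta(T)$ is null at $\omega_0$, then $\omega'=\omega_0$ in (18). Thus *$\vartheta(T)$ is never the second null direction at $\omega_0$*, that is, the one different from $\varphi(T,\omega_0)$.

*Part 4: a spectral measure.* Let $\operatorname{Im}\omega>0$. By (19), $\operatorname{Im}F>0$ for real $(G,Q)\ne0$. Hence the equation

$$F(T,\omega;-w,1)=\omega Uw^2+2Ww+\omega X=0$$

has a nonzero leading coefficient and no real root. For $\omega=iy$ and $w=i\mu$ it becomes $yU\mu^2-2W\mu-yX=0$, with $X,U>0$. This equation has one positive and one negative root $\mu$.

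By continuity, for every $\omega$ in the upper half-plane exactly one root $w(\omega)$ lies in the upper half-plane. It is analytic and satisfies $w(-\bar\omega)=-\overline{w(\omega)}$. As $y\to\infty$ we have $W\to-\frac12$ and $X=O(y^{-2})$, so $w(iy)=O(1/y)$.

By (13), both roots continue meromorphically across $\omega_0$ and are real on the real axis. One of them is $\cot\varphi(T,\omega)$. Since $\partial_\omega\varphi>0$, this root has negative imaginary part just above the axis. Hence $w$ corresponds to the second null direction.

Solve (14) backward from $(G,Q)=(-w,1)$ at time $T$. The value of $-G/Q$ at time $0$ is $w_0$, where

$$w_j=w,\qquad w_{k-1}=\Big(-u_k\omega+\frac1{a_k\omega+w_k}\Big)^{-1}.\tag{20}$$

The function $w_0$ maps the upper half-plane into itself, and $|w_0|\le1/(u_1\operatorname{Im}\omega)$. Thus $w_0(\omega)=\int(s-\omega)^{-1}d\nu(s)$ for a finite, symmetric, positive measure $\nu$.

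A pole of $w_0$ at $\omega_0$ would mean that the solution starting from $(1,0)$ ends in the second null direction. Part 3 excludes this. So $w_0$ is analytic near $\omega_0$ and real on the real axis there, and Stieltjes inversion gives $\omega_0\notin\operatorname{supp}\nu$. Since $\omega_0$ was arbitrary,

$$\operatorname{supp}\nu\subset\{s:s^2\in E^\delta\}.$$

*Part 5: conclusion.* Define the polynomials

$$G_1=1,\quad Q_0=0,\qquad Q_k=Q_{k-1}-u_ksG_k,\qquad G_{k+1}=G_k+a_ksQ_k.$$

We use the classical fact that the Jacobi continued fraction of the Cauchy transform of a compactly supported measure contains the recurrence coefficients of its orthonormal polynomials [15]. Since $w(iy)=O(1/y)$, Eq. (20) gives the first $2j$ levels of this fraction. The total mass is $1/u_1$, the diagonal entries are zero, and the off-diagonal entries are $(u_1a_1)^{-1/2},(a_1u_2)^{-1/2},\dots,(u_ja_j)^{-1/2}$. Therefore $\sqrt{u_k}\,G_k$ and $\sqrt{a_k}\,Q_k$, $k\le j$, are orthonormal in $L^2(\nu)$.

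It follows that $G_k$ and $Q_k/(u_ks)$ are the gradients and directions of linear CG for multiplication by $s^2$, with step lengths $a_ku_k$. By Carathéodory's theorem, a finitely supported measure on $\operatorname{supp}\nu$ has the same moments up to order $4j$. This gives the required matrix.

Finally, let $P$ attain $N(E^\delta,\Lambda')\le j$, and put $h=P/s$. Expand the even polynomial $h$ in $G_1,\dots,G_j$. Since $h(0)=G_k(0)=1$, the Cauchy–Schwarz inequality gives

$$1\le\|h\|^2\sum_{k\le j}u_k.$$

The odd polynomial $sh^2$ has degree at most $2j-1$, so $sh^2=\sum_{k\le j}c_kQ_k$. Since $\int(Q_k/s)\,d\nu=-1$,

$$\|h\|^2=-\sum c_k\le\Big(\sum a_k\Big)^{1/2}\|sh^2\|\le\Big(\Lambda'\sum a_k\Big)^{1/2}\|h\|.$$

The last two displays prove (10). ∎

The following lemma bounds the length of a cycle and the progress made in it.

**Lemma 3.1** Under Assumption 1, each cycle has at most $N(E^\delta,\Lambda/3)$ steps. If it ends at $x_+$ and decreases $f$ by $D$, then

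$$\|\nabla f(\bar x)\|^2\le2\Lambda D,\qquad f(x_+)\le f(\bar x)+7D.\tag{21}$$

**Proof.** Suppose that the cycle continues after step $j$. By (9) and the failure of (6), $S_j\sum_{k\le j}a_k<3/\Lambda$. The recurrence of Theorem 3.2 holds with

$$\zeta_k=\nabla\Phi(x_{k+1})-\nabla\Phi(x_k)-\xi_{k+1}+\xi_k.$$

Thus $\|\zeta_k\|\le5\ell\|s_k\|+4\ell\|s_{k-1}\|$, where $s_0=0$, and

$$\tau\le9\ell S_j\sum_{k\le j}a_k\le27\ell/\Lambda\le\delta^2/200.$$

So Theorem 3.2 applies, and (10) shows that $j<N(E^\delta,\Lambda/3)$.

Now let $j$ be the last step. If (6) fails there, then $r_{j+1}=0$ and $\bar x=x_+$. In this case $\|\nabla f(\bar x)\|\le4\ell\|s_j\|\le12\ell\sqrt{D/\Lambda}$, which proves (21).

Otherwise $S_j^{-1/2}\le\sqrt{\Lambda D}$, and $b:=\sum_{k<j}\|s_k\|\le3\sqrt{D/\Lambda}$ by (9). From (2) and (5),

$$\nabla f(\bar x)=-\frac{p_j}{S_j}+\sum_{k\le j}\frac{u_k}{S_j}\big(\xi_k+\nabla\Phi(\bar x)-\nabla\Phi(x_k)\big).$$

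Its norm is at most $S_j^{-1/2}+5\ell b\le\sqrt{2\Lambda D}$.

Since $A$ is positive semidefinite and $f(x_k)\ge f(x_+)$,

$$f(\bar x)\ge f(x_+)+r_k^T(\bar x-x_k)-\tfrac92\ell b^2\qquad(k\le j).$$

Summation by parts gives

$$\frac1{S_j}\sum_{k\le j}u_kr_k^T(\bar x-x_k)=-\frac{p_j^T(\bar x-x_j)}{S_j}-\sum_{k<j}\frac{a_kS_k}{S_j}\ge-bS_j^{-1/2}-3D\ge-6D.$$

Averaging with the weights $u_k/S_j$ and using $\frac92\ell b^2\le D$ completes the proof. ∎

### *3.1 Global rate for uniformly convex functions*

**Theorem 3.3** Suppose that Assumption 1 holds and that $\|\nabla f(x)\|^2\ge2m(f(x)-\inf f)$ for all $x$ and some $m>0$. This is the case if $f$ is uniformly convex with modulus $m$. For $0<\varepsilon<\Delta$, Algorithm 1 reaches an iterate with $f-\inf f\le\varepsilon$ within

$$N(E^\delta,\Lambda/3)\,\big\lceil(8+\Lambda/m)\log(\Delta/\varepsilon)\big\rceil$$

iterations.

**Proof.** By (21), $f(x_+)-\inf f\le(7+\Lambda/m)D$. Each cycle therefore multiplies the error by at most $1-1/(8+\Lambda/m)$. Lemma 3.1 bounds its length. ∎

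### *3.2 Global rate for general functions*

**Theorem 3.4** Under Assumption 1, Algorithm 1 stops at a stationary point, or reports a point with $\|\nabla f(\bar x)\|\le\varepsilon$, within

$$N(E^\delta,\Lambda/3)\,\big\lceil2\Lambda\Delta/\varepsilon^2\big\rceil$$

iterations. With the step (8), each iteration uses at most three evaluations of $(f,\nabla f)$, including the test of $\bar x$.

**Proof.** The decreases sum to at most $\Delta$. Hence one of the first $\lceil2\Lambda\Delta/\varepsilon^2\rceil$ cycles has $D\le\varepsilon^2/(2\Lambda)$, and Lemma 3.1 applies. ∎

At the cost of a logarithm, the classical FR formula achieves these bounds without knowing any constant.

**Corollary 3.1** Run FR with exact line searches, assumed to exist. Restart it so that the length of cycle $i$ is the largest power of two dividing $i$. Let $K$ be the bound in Theorem 3.3 or 3.4, for any splitting (2) and any $\Lambda,\delta$ satisfying the hypotheses of that theorem. Then the corresponding accuracy is reached within $O(K\log(2K))$ iterations. For Theorem 3.4, it is reached at one of the running averages $S_k^{-1}\sum_{i\le k}u_ix_i$.

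**Proof.** Let $2^a$ be the least power of two not below $N(E^\delta,\Lambda/3)$. A cycle of length at least $2^a$ begins with a complete cycle of Algorithm 1, and no step increases $f$. The first $2^b$ cycles contain $2^{b-a}$ such cycles and take $(b+2)2^{b-1}$ iterations. Some $b$ with $2^b<4K$ suffices. ∎

## 4- Optimality and discussion

**Theorem 4.1** Let $E\subset[0,\infty)$ be compact with $[0,\ell]\subset E$, and let $\ell,\Delta,\varepsilon>0$. Consider any deterministic method that evaluates $f$ and $\nabla f$. There is a function, in some dimension, that satisfies Assumptions 1A and 1B and $f(0)-\inf f\le\Delta$, and whose gradient norm exceeds $\varepsilon$ at the first

$$\tfrac16N(E,\ell)\,\big\lfloor\ell\Delta/(1000\varepsilon^2)\big\rfloor$$

query points.

**Proof.** We use the zero-chain technique of Carmon et al. [16], with blocks adapted to $E$.

Let $E'=E\cap[\ell,\infty)$. Let $k\ge0$ be the largest integer such that every real polynomial $\psi$ with $\deg\psi\le k$ and $\psi(0)=1$ has $\max_{E'}|\psi|>\frac12$.

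Take $\psi=\prod_{i=1}^{k+1}(1-\theta_i\lambda)$ with $|\psi|\le\frac12$ on $E'$. Projecting the complex numbers $\theta_i$ onto $[0,1/\ell]$ does not increase $|\psi|$ on $E'$, so we may assume that they lie there. From $\psi(\ell)\le\frac12$ we get $\Theta=\sum\theta_i\ge1/(2\ell)$. The polynomial $\pi=(1-\psi)/(\Theta\lambda)$ satisfies $\pi(0)=1$, $0\le\pi\le1$ on $[0,\ell]$, and $\lambda\pi^2\le9\ell$ on $E'$. By (3),

$$N(E,\ell)\le3(2k+1)\le6(k+2).\tag{22}$$

By Chebyshev's alternation theorem, the minimax problem of degree $k$ has the same value on some $k+1$ points $\lambda_1,\dots,\lambda_{k+1}$ of $E'$. This value is $1/\sum_i|L_i(0)|$, where $L_i$ are the Lagrange polynomials of these points. Put $\lambda_0=0$, $c_0=1$ and $c_i=-L_i(0)$. Then

$$C:=\sum_{i\ge0}|c_i|<3,\qquad\sum_{i\ge0}c_i\lambda_i^l=0\quad(0\le l\le k).$$

Apply the Lanczos process to $\operatorname{diag}(\lambda_i)$, starting from the vector $(\sqrt{|c_i|/C})$. Its last vector may be taken as $(\operatorname{sgn}(c_i)\sqrt{|c_i|/C})$. We obtain a tridiagonal matrix $B$ of order $k+2$ with eigenvalues $\lambda_i$. It has a unit null vector whose first and last entries both equal $C^{-1/2}>3^{-1/2}$.

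Let $x$ consist of $M$ blocks $x^{(i)}\in\mathbb R^{k+2}$, with first entries $\xi_i$ and last entries $\eta_i$, and set $\eta_0=1$. Let $\Psi(t)=3t^2-2t^3$ on $[0,1]$, extended continuously by constants. Define

$$f(x)=\frac12\sum_{i=1}^Mx^{(i)T}Bx^{(i)}+\frac\ell{10}\sum_{i=1}^M\Big[\frac12\min(\xi_i,0)^2-\Psi(\eta_{i-1})\Psi\Big(\frac{\xi_i+2}5\Big)\Big].$$

The brackets involve disjoint pairs of variables and have $10$-Lipschitz gradients. So Assumptions 1A and 1B hold, and $f(0)-\inf f\le\ell M/10$. Since $\Psi(0)=\Psi'(0)=0$, the function is a zero-chain: if $x$ is supported on its first $l$ coordinates, then $\nabla f(x)$ is supported on the first $l+1$.

Suppose that $\|\nabla f(x)\|\le\ell/100$. The $i$th block of the gradient is $Bx^{(i)}-b_ie_1-b_i'e_{k+2}$, with $b_i,b_i'\ge0$. Its product with the null vector gives $b_i+b_i'\le\sqrt3\,\ell/100$. Hence $\|Bx^{(i)}\|\le3\ell/100$. The nonzero eigenvalues of $B$ are at least $\ell$, so $|\xi_i-\eta_i|<1$.

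If $\eta_{i-1}\ge1$ and $\xi_i\le2$, then

$$b_i=\frac\ell{10}\Big[\max(-\xi_i,0)+\frac15\Psi'\Big(\frac{\xi_i+2}5\Big)\Big]\ge0.0192\,\ell>\frac{\sqrt3\,\ell}{100},$$

a contradiction. By induction, $\eta_M>1$.

Replace $f$ by $t^2f(x/t)$ with $t=100\varepsilon/\ell$, and take $M=\lfloor\ell\Delta/(1000\varepsilon^2)\rfloor$. Consider a zero-respecting method, that is, one whose queries use only coordinates revealed by earlier gradients. It has $\eta_M=0$, and thus gradient norm above $\varepsilon$, at its first $M(k+2)$ queries.

By [16, Proposition 1], such a bound extends to all deterministic methods whenever the function class is closed under $f\mapsto f(V^T\cdot)$ with $V^TV=I$. Our class has this property because $0\in E$. Now apply (22). ∎

In the following two cases the thickening changes only a constant.

**Corollary 4.1** Let $\ell\Delta\ge1000\varepsilon^2$. Algorithm 1 with $\Lambda=5400\ell$ and the step (8) is optimal, up to an absolute constant, among deterministic first-order methods for reaching gradient norm $\varepsilon$ in each of these classes:

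1. For $E=[0,L]$ with $\ell\le L$, the complexity is $\Theta(\sqrt{L\ell}\,\Delta\varepsilon^{-2})$.
2. For $E=[0,L_0]\cup[L/2,L]$ with $\ell\le L_0\le L/64$, it is $\Theta(\sqrt{L_0\ell}\,\log(L/L_0)\,\Delta\varepsilon^{-2})$.

**Proof.** Use Theorems 3.4 and 4.1 with $\delta=1$. The first case follows from (3).

For the second, let $P_0$ be the scaled Chebyshev polynomial attaining $n_0=N([0,eL_0],\ell)$. For $\omega^2\le eL$ we have $|P_0(\omega)|\le\sqrt\ell\,(2\sqrt{L/L_0})^{n_0}$. Multiplying by $(1-\omega^2/(eL))^l$ with $l=O(n_0\log(L/L_0))$ shows that $N(E^1,\ell)=O(\sqrt{L_0/\ell}\log(L/L_0))$.

Conversely, let $P$ attain $N=N(E,\ell)$. Its bound on $[\sqrt{L/2},\sqrt L]$ and Bernstein's growth lemma give $|P|\le e^{CN}\sqrt\ell$ on the disc $|\omega|\le\sqrt L$, with $C$ absolute. Let $\Gamma$ be the Green function of the complement of $[-\sqrt{L_0},\sqrt{L_0}]$. The ellipse $\Gamma\le\frac12\log(L/L_0)$ lies in that disc, and on it the maximum principle gives

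$$\log(|P|/\sqrt\ell)\le2CN\,\Gamma/\log(L/L_0).$$

The circle $|\omega|=e\sqrt\ell$ lies in this ellipse, and $\Gamma\le e\sqrt{\ell/L_0}$ on it. Since $P'(0)=1$, the left side is at least $1$ somewhere on the circle. This gives the matching lower bound for $N$. ∎

## 5- Application on the heat conduction problem

Consider the equation $c\nabla^2M+q(M)=0$ on the $5\times4$ plate of [4], with zero boundary temperature and an $\ell$-Lipschitz source $q$. Let $A$ be the five-point approximation of $-c\nabla^2$ with mesh size $h$. Its spectrum lies in $[0.41c,\,8c/h^2]$. In place of the squared residual used in [4], we minimize the energy

$$f(x)=\tfrac12x^TAx-h^2\sum_i\int_0^{x_i/h}q(t)\,dt,\qquad x=hM.$$

Then $\|\nabla f\|$ is the discrete $L^2$ norm of the residual, and Assumption 1B holds with the same $\ell$ on every mesh. Take $\Lambda=5400\ell$ and start from $M=0$. In both cases below, $\Delta$ is bounded independently of $h$, and each cycle has $O(1/h)$ steps.

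- If $q$ is bounded, Theorem 3.4 gives residual $\varepsilon$ in $O(h^{-1}\varepsilon^{-2})$ iterations. The energy may be nonconvex.
- If $q$ is nonincreasing, Theorem 3.3 gives energy error $\varepsilon$ in $O(h^{-1}\log(1/\varepsilon))$ iterations. This is the order of the classical bound for linear CG on Poisson's equation.

The data in [4] are $c=2$ and $q(M)=20-\frac32M+\frac1{20}M^2$. This source decreases on $[0,15]$. Extending it by constants outside that interval gives the second case, with $\ell=\frac32$.

The resulting temperature solves the original discrete equation. To see this, let $y\in[0,4]$ be the coordinate along the short side, put $b=\sqrt{3/8}$, and define

$$\overline M=\frac{80}3\Big(1-\frac{\cosh b(y-2)}{\cosh2b}\Big)\in[0,13].$$

Then $-2\nabla_h^2\overline M\ge20-\frac34\overline M\ge q(\overline M)$, while $0$ is a subsolution. The discrete comparison principle gives $0\le M\le13$, where the source was not changed.

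## 6- Application to image restoration

Consider the model

$$f(x)=\tfrac12\|Kx-b\|^2+\alpha\sum_i\psi\big((\mathsf Dx)_i\big),\qquad0<\alpha\le\tfrac18.$$

Here $\mathsf D$ takes differences of neighbouring pixels, and $\psi\ge0$ has a $1$-Lipschitz derivative and may be nonconvex. Let $K$ be a periodic Gaussian blur with Fourier multipliers $e^{-c|\mathbf j|^2}$, $\mathbf j\in\mathbb Z^2$. Then we may take $\ell=8\alpha$, and the eigenvalues of $A=K^2$ are powers of $q=e^{-2c}$.

The bound based only on $L=1$ gives cycles of length $O(\alpha^{-1/2})$. The spectral bound replaces the exponent $1/2$ by any positive number.

**Corollary 6.1** For every $\sigma>0$ there are $\delta\in(0,1]$ and $C$, depending only on $\sigma$ and $c$, such that Algorithm 1 with $\Lambda=5400\ell/\delta^2$ has at most $C\alpha^{-\sigma}$ steps per cycle, at every resolution. Theorem 3.4 holds with this cycle length.

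**Proof.** Take $E=\{0,1,q,q^2,\dots\}$, and let $\lambda_0<\dots<\lambda_J=1$ be its points in $[\ell,1]$. Set

$$k_i=\lceil q^{-\sigma i}\rceil,\qquad\pi(\lambda)=\prod_{i=0}^J(1-\lambda/\lambda_i)^{k_i}.$$

The degree of $\pi$ is $O(\ell^{-\sigma})$, and $|\pi|\le1$ on $[0,2\ell]$.

Let $\lambda=\lambda_ie^s$ with $|s|\le\delta\le\frac12$. The linear factors with index above $i$ have modulus at most $1$, and the one with index $i$ has modulus at most $2\delta$. The one with index $i-l$ has modulus at most $2q^{-l}$ and multiplicity at most $2q^{\sigma l}k_i$. Since $\sum_lq^{\sigma l}\log(2q^{-l})$ converges, $|\pi(\lambda)|\le(C_1\delta)^{k_i}$. Also $\lambda/\ell\le2q^{-i-1}\le C_2^{k_i}$.

The constants $C_1,C_2$ depend only on $\sigma$ and $c$. For small $\delta$ we therefore have $\lambda\pi^2\le2\ell\le\Lambda/3$ on $E^\delta$, and Lemma 3.1 applies. ∎

## 7- Conclusions

For semilinear problems, the Lipschitz constant that should govern restarts is that of the nonlinear part alone. With criterion (6), this constant controls the number of cycles, while the thickened spectrum of the linear part controls their length. The resulting stationarity bound is optimal for the one-interval and two-cluster spectra of Corollary 4.1.

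Several questions remain. For a general set $E$, the upper and lower bounds differ by the thickening, and we do not know whether this is necessary for FR. The analysis requires the accuracy (7), which a strong Wolfe search with fixed constants does not guarantee. The convex bound is not claimed to be optimal when $\ell$ is much larger than $m$. The numerical constants have not been optimized, and no experiments are reported.
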